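# How Much of the Social Welfare Frontier Can Be Computed? Tight Guarantees for Ex-Post Welfare in Multi-objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy is executed once, its stakeholders care about the welfare of the rewards they actually receive. Portfolio methods cover this objective for all generalized $p$-means, but they assume an oracle that optimizes it, and known oracles take time exponential in the number of stakeholders. We determine how well the oracle can be implemented for arbitrarily many stakeholders and arbitrary nonnegative rewards. For fixed $p\in(0,1)$ and a Markov decision process (MDP) of size $n$, the best approximation factor attainable in quasi-polynomial time is
$$\Theta\big((\log\log n/\log n)^{(1-p)/p}\big),$$
where optimality assumes the randomized Exponential Time Hypothesis. For $p\le0$ the loss must be exponential in the number of stakeholders. It nearly disappears when rewards are averaged over polylogarithmically many episodes, provided the optimum is not driven by rare events. Both algorithms follow from a planning theorem for submodular trajectory rewards under an arbitrary attitude to risk, whose guarantee remains multiplicative for exponentially unlikely outcomes.

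## 1 Introduction

We study reinforcement learning (RL) problems in which one policy serves $N$ stakeholders, each with a separate reward function. The generalized $p$-means aggregate their rewards, ranging from Egalitarian ($p=-\infty$) through Nash ($p=0$) to Utilitarian welfare ($p=1$).

Kim et al. (2025) showed that a small portfolio of policies can cover this whole frontier. They treat two aggregation rules: the welfare of the expected rewards (scalarized expected returns, SER) and the expected welfare of the realized rewards (expected scalarized returns, ESR). Their analysis assumes an oracle that returns an optimal policy for any given $p$. It also assumes that the ratio $\kappa$ of the largest reward to the smallest is finite.

For SER, the oracle is a convex program over occupancy measures. For ESR, the known planners tabulate the accumulated reward vector, which takes time exponential in $N$. Moreover, $\kappa$ is infinite whenever an action gives some stakeholder nothing, as most actions in allocation problems do. It is therefore unclear which parts of the ESR frontier can be computed at all. We answer this question without either assumption.

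### 1.1 Summary of Contributions

Write $\theta=(1-p)/p$, and let $H$ be the horizon.

1. For $p>0$, we achieve the factor $\Omega((\log\log n/\log n)^\theta)$ in quasi-polynomial time, and $\Omega(H^{-\delta})$ for any $\delta>0$ in polynomial time (Theorem 4.1). The Utilitarian policy guarantees only $N^{-\theta}$. Oracle-free portfolios follow (Corollary 4.3).
2. We prove a general planning theorem for submodular rewards and any nondecreasing utility (Theorem 4.2). For example, if some policy collects value $t$ with probability $\rho$, ours collects $\Omega(t\log\log n/\log n)$ with probability $(1-\varepsilon)\rho$, however small $\rho$ is.
3. For $p\le0$, we show that averaging over $O(\log^2n)$ episodes recovers almost all the optimal one-episode welfare, unless that welfare comes from rare events (Theorem 4.4).
4. We show that the quasi-polynomial factor is optimal, that one-episode approximation fails for every $p\le0$, and that polylogarithmically many episodes are necessary (Theorem 5.1).

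### 1.2 Example

Let $p=1/2$, let $G_i$ be the total reward of stakeholder $i$, and consider three actions.

| Action | SER | $\mathbb E\,\frac1N\sum_i\sqrt{G_i}$ | ESR |
|---|---|---|---|
| Everyone gets 1 | $1$ | $1$ | $1$ |
| One random stakeholder gets $N^2/4$ | $N/4$ | $1/2$ | $1/4$ |
| With probability $4/N$, everyone gets $N^2/64$ | $N/16$ | $1/2$ | $N/16$ |

For large $N$, SER selects the second action. Dropping the outer power of the $p$-mean gives an expected submodular reward, which selects the first. Both choices lose a factor $\Omega(N)$. A planner for ESR must handle diminishing returns within an episode and convexity across outcomes together.

## 2 Related Work

**Social Welfare Functions and RL.** Agarwal et al. (2022) optimize SER. Fan et al. (2023) prove that exact Nash welfare optimization under ESR is hard. Peng et al. (2025) give an additive approximation in time $O(|\mathcal S|^2|\mathcal A|(NH^2/\delta)^N)$, where $\delta$ is a continuity parameter. Our guarantees are multiplicative, so they remain informative for sparse rewards, and $N$ does not enter the exponent.

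**Portfolios.** Kim et al. (2025) and Gupta et al. (2025) reduce portfolio construction to the optimization of single objectives. We supply that optimization for ESR and identify its limits.

**Submodular Planning.** Our recursion builds on the recursive greedy algorithm of Chekuri and Pál (2005) for deterministic paths. Savings of $\log\log n$ in related deterministic problems are due to Grandoni et al. (2019) and Ghuge and Nagarajan (2020). Makarychev et al. (2024) treat the deterministic cost version, with $p\ge1$.

Prajapat et al. (2024) study expected submodular reward in MDPs. For that objective, Rohwedder and Zenklusen obtain a logarithmic approximation in quasi-polynomial time and an $H^\delta$ approximation in polynomial time using linear programming (we quote these results from memory). As the example shows, even an optimal policy for that objective can be poor for ESR.

**Techniques.** Lowering optimistic tables along simulated episodes is real-time dynamic programming (Barto et al., 1995), and Efroni et al. (2019) charge its errors to table decreases. Tilting a simulator by estimated values is adaptive importance sampling (Ahamed et al., 2006). Our trees resemble the binomial schedules of Griewank (1992). Our lower bound adapts the recursive construction with random groups of Halperin and Krauthgamer (2003). The new ingredient is a greedy recursion in which each call certifies an upper bound that is valid for all histories, although it is computed from one.

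## 3 Preliminaries

### 3.1 Multi-Objective Reinforcement Learning

An MDP has finite state and action sets $\mathcal S,\mathcal A$, known transition probabilities $P$, an initial state $s_1$, a horizon $H$, and rewards $R(s,a)\in\mathbb Q_{\ge0}^N$ with $N\ge2$. Its size $n$ is its encoding length, with $H$ written in unary. The return is $G=\sum_{h=1}^HR(s_h,a_h)$.

Policies may be randomized and history-dependent. A *planner* is a randomized algorithm that reads the MDP and chooses actions as the episode unfolds. It is thus a policy, and its running time is its total for the episode.

### 3.2 Social Welfare Function

Let $f(x,p)=(\frac1N\sum_ix_i^p)^{1/p}$, extended by continuity to $p\in\{0,-\infty\}$ and to zero coordinates. For $p\le1$ this mean is superadditive in $x$, also when the average is taken under a general probability measure. For $p<p'$ of the same sign,
$$f(x,p)\le f(x,p')\le N^{1/p-1/p'}f(x,p).\tag{1}$$
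The first inequality holds regardless of signs.

The ESR value is $v(\pi,p)=\mathbb E_\pi f(G,p)$, and $v_*(p)=\max_\pi v(\pi,p)$. A policy is *$\alpha$-approximate* for $p$ if $v(\pi,p)\ge\alpha v_*(p)$.

### 3.3 Diminishing Returns

For $F:\mathbb R_{\ge0}^N\to\mathbb R_{\ge0}$, write $\Delta(B\mid X)=F(X+B)-F(X)$.

**Definition 3.1.** $F$ has *diminishing returns* if it is nondecreasing, $F(0)=0$, and for all $X,B,B'\ge0$ and $\lambda\in(0,1]$,
$$\Delta(B+B'\mid X)\le\Delta(B\mid X)+\Delta(B'\mid X),\qquad\Delta(\lambda B\mid X)\ge\lambda\Delta(B\mid X).\tag{2}$$

Sums of concave nondecreasing functions of single coordinates qualify, once normalized to vanish at zero. So does any normalized monotone submodular function of the support of $x$. With one coordinate per state–action pair, this covers submodular trajectory rewards.

## 4 Planning Algorithms

Call integers $c,D\ge1$ *admissible* if $\binom{c+D}{D}\ge H$. The parameter $c$ controls the loss and $D$ controls the running time. All proofs are in Appendix A.

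**Theorem 4.1.** For every $p\in(0,1]$ and admissible $c,D$, there is a planner with running time $(n/p)^{O(D)}$ and
$$v(\pi,p)\ \ge\ \frac{v_*(p)}{3\,(2c)^{(1-p)/p}}.$$

Two choices are of particular interest.

- For constant $D$, take $c=\lceil DH^{1/D}\rceil$. This is admissible because $\binom{c+D}D\ge(c/D)^D$, and the time is polynomial.
- For fixed $k\ge2$, take $D=\lceil\log^kn\rceil$ and $c=\lceil\log n/((k-1)\log\log n)\rceil$. This is admissible for large $n$ because $\binom{c+D}c\ge(D/c)^c\ge n$, and the time is quasi-polynomial.

### 4.1 Algorithm RehearseAndAct

Theorem 4.1 is a consequence of the following result.

**Theorem 4.2.** Let $F$ have diminishing returns, with $F(G)\le F_{\max}$ on every trajectory. Let $u:\mathbb R_{\ge0}\to[u_{\min},u_{\max}]$ be nondecreasing, with $u_{\min}>0$. For admissible $c,D$, any $\lambda,\varepsilon\in(0,1]$ and any $\xi>0$, RehearseAndAct satisfies
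$$\mathbb E\,u\Big((1+\varepsilon)(c+1/\lambda)\big(F(\lambda G)+\xi\big)\Big)\ \ge\ (1-\varepsilon)\max_\pi\mathbb E_\pi\,u(F(G)).$$
Its running time is $(n\Lambda/\varepsilon)^{O(D)}$, where $\Lambda=2+\log\frac{u_{\max}}{u_{\min}}+\log(1+\frac{F_{\max}}\xi)+\log\frac1\lambda$.

Both $u_{\min}$ and $\xi$ may be exponentially small. Taking $\lambda=1$ and a step function for $u$ gives the tail guarantee stated in Section 1.1.

The algorithm uses an ordered tree whose leaves are the $H$ time steps. Each node $I$ is an interval of $|I|$ steps. Define its cost by $c_I=0$ at a leaf and
$$c_I=\max_j\,(c_{I_j}+b-j)$$
at a node with children $I_1,\dots,I_b$. Lemma A.1 provides a tree of depth at most $D$ and cost at most $c$. Put $\zeta=\varepsilon/(2H)$ and $\beta_I=(1+\zeta)^{|I|-1}(c_I+1/\lambda)$.

A call receives an interval $I$, a state $s$, a vector $X$, and a terminal utility $w(s',x)\in[u_{\min},u_{\max}]$ that is nondecreasing in $x$. It first *prepares* and announces a promise $y$. It then *acts* during $I$, either in the environment (real mode) or in a simulator (tilted mode).

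> **Algorithm 1: RehearseAndAct$(I,s,X,w)$**
>
> If $I$ is a leaf:
> - *Prepare.* Choose $a$ maximizing $y=\sum_{s'}P(s'|s,a)\,w(s',\Delta(R(s,a)\mid X))$. Announce $y$.
> - *Act.* Take action $a$. In real mode, observe the next state. In tilted mode, draw it from $Q(s')=P(s'|s,a)\,w(s',\Delta(R(s,a)\mid X))/y$.
>
> If $I$ has children $I_1,\dots,I_b$:
> - *Prepare.* Initialize tables $U_1,\dots,U_b$ on $\mathcal S\times\Gamma$ to $u_{\max}$, and let $U_{b+1}=w$. Draw $J$ uniformly from $\{0,\dots,M-1\}$. Run Pass $J$ times in tilted mode, keeping the tables between passes. Announce $y=U_1(s,0)$.
> - *Act.* Run Pass once more, in the caller's mode.

> **Algorithm 2: Pass**
>
> Set $s^1=s$, $X_1=X$ and $t_1=0$. For $j=1,\dots,b$:
> 1. Define $w_j(s',x)=U_{j+1}\big(s',\,t_j+F(X_j)-F(X)+x\big)$.
> 2. Prepare a fresh call on $(I_j,s^j,X_j,w_j)$, and receive its promise $y_j$.
> 3. For all $t\in\Gamma$ with $t\le t_j$, set $U_j(s^j,t)\gets\min\{U_j(s^j,t),y_j\}$.
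> 4. Let the call act in the mode of this pass. Denote its total reward by $A_j$ and its final state by $s^{j+1}$.
> 5. Set $X_{j+1}=X_j+\lambda A_j$ and $g_j=F(X_{j+1})-F(X_j)$.
> 6. Set $t_{j+1}=t_j+F(X_j)-F(X)+\beta_{I_j}g_j$. If $j<b$, round it up to $\Gamma$.

Appendix A specifies the geometric grid $\Gamma$ and the integer $M$. A table is read by rounding its argument up to $\Gamma$, and equals $u_{\max}$ above the grid. The planner calls the root with $s=s_1$, $X=0$ and $w(s',x)=u(x)$, and acts in real mode.

**Promises.** Deterministic recursive greedy guesses the value of the remainder of an optimal path. In an MDP the corresponding object is an entire value function, which is too large to guess. We maintain an upper bound on it instead. The call on $I_j$ sees diminished gains because rewards were collected earlier, and the refund $F(X_j)-F(X)$ in line 1 compensates for this. Its promise therefore bounds a quantity that does not depend on the earlier rewards of the pass. Each gain is refunded once per later sibling, which explains the cost $c_I$.

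**Rehearsals.** The tables can decrease by only a bounded total amount on a logarithmic scale. After a random number of rehearsals, the next pass is therefore expected to change them very little. Tilting directs the rehearsals toward outcomes that matter for utility, including very unlikely ones.

### 4.2 Portfolios without an Oracle

**Corollary 4.3.** For $p_0\in(0,1]$ and admissible $c,D$, there is a portfolio of $O(\log(cN)/p_0)$ planners, each running in time $(n/p_0)^{O(D)}$, that contains a $\frac16(2c)^{-(1-p)/p}$-approximate policy for every $p\in[p_0,1]$.

### 4.3 Nash and Egalitarian Welfare over a Few Episodes

ESR evaluates one episode, whereas SER evaluates the average of infinitely many. For $p\le0$, a short batch already avoids the hardness of ESR.

**Theorem 4.4.** Let $p\in[-\infty,0]$ and $\varepsilon\in(0,1)$. Suppose the input includes $t\ge V>0$ such that some policy has $\mathbb E\min\{f(G,p),t\}\ge V$. For some $K=O\big((t/V)\,\varepsilon^{-4}\log^2n\big)$, a planner using time $(n/\varepsilon)^{O(\log^2n)}$ per episode obtains returns $G^1,\dots,G^K$ with
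$$\mathbb E\,f\Big(\frac{G^1+\dots+G^K}{K},\,p\Big)\ge(1-\varepsilon)V.$$

In a deterministic MDP, the hypothesis holds with $t=V=v_*(p)$. Repeating an SER-optimal policy does not suffice: the second action of Section 1.2 has zero Nash welfare over fewer than $N$ episodes.

## 5 Lower Bounds

The randomized Exponential Time Hypothesis (ETH) states that 3SAT requires bounded-error time exponential in the number of variables.

**Theorem 5.1.** Assume randomized ETH. There is an absolute constant $\delta>0$ with the following property. Fix $k\ge1$, and let $d_k(n)=\delta\log n/(k\log\log n)$. No planner with time $2^{O(\log^kn)}$ per episode achieves any of the following on all sufficiently large deterministic MDPs:

1. factor $4\,d_k(n)^{-(1-p)/p}$, for a fixed $p\in(0,1)$;
2. factor $2^{-o(N)}$, for a fixed $p\in[-\infty,0]$;
3. factor $\kappa^{\eta-1}$ with positive rewards, for fixed $p\in[-\infty,0]$ and $\eta>0$;
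4. the guarantee of Theorem 4.4 for fixed $\varepsilon$ and $t=V$, using fewer than $d_k(n)$ episodes.

Part 1 matches Theorem 4.1, including the order of the dependence on $k$. Part 3 nearly matches the factor $1/\kappa$ that every policy attains. Since deterministic MDPs have optimal Markov policies, these bounds also apply to the policy class of Kim et al. (2025).

## 6 Conclusion

Nash welfare is the computational boundary of the ESR frontier. Above it, the optimal loss in quasi-polynomial time is $(\log n/\log\log n)^{(1-p)/p}$ up to constants, for stochastic and deterministic transitions alike. At and below it, the one-episode loss is exponential, but short batches restore near-optimality when welfare is not driven by rare events.

Our results are theoretical, and the rehearsal counts are too large for direct use. We leave open the optimal factor in strictly polynomial time and the exact number of episodes needed for $p\le0$.

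## References

- M. Agarwal, V. Aggarwal, T. Lan. Multi-objective reinforcement learning with non-linear scalarization. AAMAS, 2022.
- T. P. I. Ahamed, V. Borkar, S. Juneja. Adaptive importance sampling technique for Markov chains using stochastic approximation. *Operations Research*, 2006.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- A. Barto, S. Bradtke, S. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 1995.
- C. Chekuri, M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.
- Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. NeurIPS, 2019.
- Z. Fan, N. Peng, M. Tian, B. Fain. Welfare and fairness in multi-objective reinforcement learning. AAMAS, 2023.
- R. Ghuge, V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. SODA, 2020.
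- F. Grandoni, B. Laekhanukit, S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree. STOC, 2019.
- A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1992.
- S. Gupta, J. Moondra, M. Singh. Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555, 2025.
- E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. STOC, 2003.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- C. W. Kim, J. Moondra, S. Verma, M. Pollack, L. Kong, M. Tambe, S. Gupta. Navigating the social welfare frontier: Portfolios for multi-objective reinforcement learning. ICML, 2025.
- Y. Makarychev, M. Ovsiankin, E. Tani. Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree. arXiv:2404.17669, 2024.
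- N. Peng, M. Tian, B. Fain. Multi-objective reinforcement learning with nonlinear preferences: Provable approximation for maximizing expected scalarized return. AAMAS, 2025.
- M. Prajapat, M. Mutný, M. Zeilinger, A. Krause. Submodular reinforcement learning. ICLR, 2024.
- L. Rohwedder, R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. Preprint (cited from memory).

## A Omitted Proofs

### A.1 Proof of Theorem 4.2

**Lemma A.1.** For admissible $c,D$, there is an ordered tree with $H$ leaves, depth at most $D$ and root cost at most $c$, in which every internal node has at least two children.

*Proof.* Let $\mathcal T(c,0)$ be a leaf. For $c\ge0$ and $D\ge1$, let $\mathcal T(c,D)$ have children $\mathcal T(0,D-1),\dots,\mathcal T(c,D-1)$, in this order. By induction, its cost is at most $c$, and it has $\sum_{i=0}^c\binom{i+D-1}{D-1}=\binom{c+D}D$ leaves. Delete surplus leaves and empty subtrees, and contract nodes with one child. These operations increase neither cost nor depth. ∎

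**Parameters.** Add a dummy coordinate $x_0$ with reward $\xi/H$ at every step, and run the algorithm with $F(x)+x_0$. This function has diminishing returns, and we denote it by $F$ in Lemmas A.2–A.4. Every gain $g_j$ is now at least $g_{\min}=\lambda\xi/H$. Each vector $X_j$ is $\lambda$ times the reward of a feasible trajectory prefix, so the gains in a pass sum to at most $F_{\max}+\xi$.

Let $\Gamma$ consist of $0$ and the numbers $g_{\min}(1+\zeta)^i$, $i\ge0$, up to the first that is at least $\beta_{\rm root}(F_{\max}+\xi)$. Set
$$\eta=\varepsilon/H,\qquad M=1+\big\lceil H|\mathcal S||\Gamma|\ln(u_{\max}/u_{\min})/\eta\big\rceil.$$

The first of the next three lemmas bounds the total refund.

**Lemma A.2.** In every pass, the rounding in line 6 stays within $\Gamma$, and $t_{b+1}\le\beta_I\,\Delta(\lambda A\mid X)$, where $A=\sum_jA_j$.

*Proof.* We have $F(X_j)-F(X)=\sum_{i<j}g_i$. By induction on $j$, the value of $t_{j+1}$ before rounding is at most
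$$(1+\zeta)^{j-1}\sum_{i\le j}(\beta_{I_i}+j-i)\,g_i\ \le\ \beta_I\sum_{i\le j}g_i.$$
The inequality uses $c_{I_i}+b-i\le c_I$ and $|I_i|+b-1\le|I|$. The value therefore lies between $g_{\min}$ and the top of the grid. Rounding multiplies it by at most $1+\zeta$, which continues the induction. Finally, $\sum_{i\le b}g_i=\Delta(\lambda A\mid X)$. ∎

Define
$$\mathrm{OPT}(I,s,X,w)=\max_\pi\mathbb E_\pi\,w\big(s^{\rm end},\Delta(B\mid X)\big).$$
Here $\pi$ starts from $s$ and acts during $I$ under the true transitions, $B$ is its total reward, and $s^{\rm end}$ is its final state.

**Lemma A.3.** Every promise satisfies $\mathrm{OPT}(I,s,X,w)\le y\le u_{\max}$, for all outcomes of the algorithm's randomness.

*Proof.* We use induction on the tree. At a leaf, $y=\mathrm{OPT}$. At an internal node, let
$$U_j^*(s',t)=\max_\pi\mathbb E_\pi\,w\big(s^{\rm end},\,t+\Delta(B_j+\dots+B_b\mid X)\big),$$
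where $\pi$ starts $I_j$ in state $s'$ and collects $B_i$ during $I_i$. Thus $U^*_{b+1}=w$.

We claim that each $U_j$ is always nondecreasing in $t$ and satisfies $U_j^*\le U_j\le u_{\max}$. This holds initially, and line 3 preserves monotonicity. Since $U_j^*$ is nondecreasing in $t$, it suffices to prove $y_j\ge U_j^*(s^j,t_j)$.

Take a policy attaining $U_j^*(s^j,t_j)$, and let $s'$ be its state after $I_j$. Apply the first inequality of (2) and condition on the history through $I_j$. This gives
$$U_j^*(s^j,t_j)\le\mathbb E\,U_{j+1}^*\big(s',\,t_j+\Delta(B_j\mid X)\big).$$
Since $X_j\ge X$ and $F$ is nondecreasing,
$$\Delta(B_j\mid X)\le F(X_j)-F(X)+\Delta(B_j\mid X_j).$$
Using $U^*_{j+1}\le U_{j+1}$ and then the induction hypothesis,
$$U_j^*(s^j,t_j)\le\mathbb E\,w_j\big(s',\Delta(B_j\mid X_j)\big)\le\mathrm{OPT}(I_j,s^j,X_j,w_j)\le y_j.$$
This proves the claim. Hence $y=U_1(s,0)\ge U_1^*(s,0)=\mathrm{OPT}(I,s,X,w)$. ∎

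In particular, all tables stay in $[u_{\min},u_{\max}]$, so every $w_j$ is a valid terminal utility.

For a call on $I$, let $A$ and $s^{\rm end}$ be the reward and final state of its acting phase. Let $L$ be the product of the ratios $P(s'|s,a)/Q(s')$ over the $|I|$ transitions of that phase. Transitions made in its rehearsals, at any depth, are excluded from $L$.

**Lemma A.4.** If a call acts in tilted mode, then
$$\mathbb E\big[\ln w\big(s^{\rm end},\beta_I\Delta(\lambda A\mid X)\big)+\ln L-\ln y\big]\ \ge\ -(|I|-1)\eta,$$
where the expectation covers both preparation and acting.

*Proof.* At a leaf, $L=y/w(s^{\rm end},\Delta(A\mid X))$ and $\beta_I=1/\lambda$. The expression inside the expectation is nonnegative by the second inequality of (2).

At an internal node, consider the final pass, and let $U_j^0$ denote the tables at its start. Table $U_{j+1}$ is untouched until iteration $j+1$, so
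$$w_j(s^{j+1},\beta_{I_j}g_j)=U^0_{j+1}(s^{j+1},t_{j+1}).$$
Let $e_j\ge0$ be the decrease of $\ln U_j(s^j,t_j)$ in line 3. Then $\ln y_j\ge\ln U_j^0(s^j,t_j)-e_j$. Apply the induction hypothesis to child $j$, conditionally on everything before its call, to get
$$\mathbb E\big[\ln U^0_{j+1}(s^{j+1},t_{j+1})+\ln L_j-\ln U^0_j(s^j,t_j)\big]\ge-(|I_j|-1)\eta-\mathbb Ee_j.$$
Summing over $j$, with $L=\prod_jL_j$ and $y=U_1^0(s,0)$, yields
$$\mathbb E\big[\ln w(s^{\rm end},t_{b+1})+\ln L-\ln y\big]\ge-(|I|-b)\eta-\mathbb E\sum_je_j.\tag{3}$$

Consider the potential $\Phi=\sum_{j\le b}\sum_{s'\in\mathcal S,\,t\in\Gamma}\ln U_j(s',t)$. It never increases, and a pass lowers it by at least $\sum_je_j$. Over any number of passes it falls by at most $H|\mathcal S||\Gamma|\ln(u_{\max}/u_{\min})\le M\eta$.

The final pass is tilted, like the rehearsals. It therefore has the law of pass $J+1$ in a sequence of $M$ tilted passes, with $J$ uniform and independent of that sequence. Hence $\mathbb E\sum_je_j\le\eta$. Combine this with (3), $b\ge2$ and Lemma A.2. ∎

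*Proof of Theorem 4.2.* Return to the original $F$. At the root, put $W=u(\beta_{\rm root}(F(\lambda G)+\lambda\xi))$.

Compare the laws of the complete execution, including all rehearsals, in real and tilted mode. They differ only in the conditional laws of the $H$ transitions of the actual episode. These have equal supports because $u_{\min}>0$. The likelihood ratio is therefore $L$. By Jensen's inequality and Lemmas A.4 and A.3,
$$\mathbb E_{\rm real}W=\mathbb E_{\rm tilted}[WL]\ge\exp\big(\mathbb E_{\rm tilted}\ln(WL)\big)\ge e^{-\varepsilon}\max_\pi\mathbb E_\pi u(F(G)+\xi).$$
Since $\beta_{\rm root}\le(1+\varepsilon)(c+1/\lambda)$ and $u$ is nondecreasing, the guarantee follows.

Each call makes at most $M$ passes, so each node is called at most $M^D$ times. Since $c_{\rm root}<H$, both $|\Gamma|$ and $M$ are polynomial in $n\Lambda/\varepsilon$. This gives the running time. ∎

**Precision.** We counted arithmetic, sampling, and evaluations of $F$ and $u$ at unit cost. Polynomial precision suffices in our applications. All gains are at least $g_{\min}$, and the proofs remain valid if the algorithm uses upper estimates of them within a factor $1+\zeta$. This adds one factor $1+\zeta$ to $\beta_I$ per level, which halving $\zeta$ absorbs. The function $u$ can be replaced by a nondecreasing rational step function within a factor $1+\varepsilon$.

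### A.2 Proofs of Theorem 4.1 and Corollary 4.3

*Proof of Theorem 4.1.* Assume $v_*(p)>0$. Let $P_{\min}$ and $R_{\min}$ be the smallest positive transition probability and reward. Some fixed action sequence earns a positive reward with probability at least $P_{\min}^H$, so
$$v_*(p)\ge v_0:=P_{\min}^HR_{\min}N^{-1/p}.$$

Apply Theorem 4.2 with $F(x)=\frac1N\sum_ix_i^p$, $\lambda=1/c$ and $\varepsilon=p/20$. Let $u(x)$ be $x^{1/p}$ clipped to $[\varepsilon v_0,\,HR_{\max}]$, where $R_{\max}$ is the largest reward. Then $u(F(G))\ge f(G,p)$. Put $\beta=2c(1+\varepsilon)$ and $\xi=\varepsilon(\varepsilon v_0)^p/(2\beta)$.

Since $x+\xi\le\max\{(1+\varepsilon)x,\,2\xi/\varepsilon\}$ for $x\ge0$,
$$u\big(\beta(F(\lambda G)+\xi)\big)\le((1+\varepsilon)\beta)^{1/p}\lambda f(G,p)+\varepsilon v_0.$$
Taking expectations gives
$$2(1+\varepsilon)^{2/p}(2c)^\theta\,v(\pi,p)\ge(1-2\varepsilon)v_*(p),$$
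and $2e^{0.1}/0.9<3$. We may assume $c\le H$, so $\Lambda$ is polynomial in $n/p$. ∎

*Proof of Corollary 4.3.* Use the planners for $p_j=1/(1+\theta_j)$, where $\theta_j=j/\log_2(2cN)$ and $j\ge0$, up to the first $j$ with $p_j\le p_0$. Given $p$, choose the smallest $\theta_j\ge\theta$. By (1), the corresponding planner satisfies
$$v(\pi_j,p)\ge v(\pi_j,p_j)\ge\frac{v_*(p_j)}{3(2c)^{\theta_j}}\ge\frac{v_*(p)}{3(2c)^\theta(2cN)^{\theta_j-\theta}}\ge\frac{v_*(p)}{6(2c)^\theta}.\qquad∎$$

### A.3 Proof of Theorem 4.4

It suffices to obtain $(1-O(\varepsilon))V$ for $\varepsilon\le1/10$. Scale the rewards so that $V=1$, and put $\bar R=HR_{\max}\ge1$. By (1), we may assume $p\ge-\ln N/\varepsilon$, at the cost of a factor $e^\varepsilon$.

Write $q=1-p$ and $f(x)=f(x,p)$. Let $\varphi(x)=(x^p-1)/p$, or $\ln x$ if $p=0$. Then $\varphi'(x)=x^{-q}$, $\varphi(x)\le\ln x$, and $\varphi(f(x))=\frac1N\sum_i\varphi(x_i)$.

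**A floor.** Define $\sigma'\le\varepsilon$ by $\varphi(\sigma')=N\varphi(\varepsilon)-N\ln(\bar R+1)$, and let $\sigma=\varepsilon\sigma'/2$. For $S\in[0,\bar R]^N$,
$$f(S+\sigma\mathbf 1)\le(1+\varepsilon)f(S)+\varepsilon.\tag{4}$$
Indeed, if all $S_i\ge\sigma/\varepsilon$, then $S+\sigma\mathbf 1\le(1+\varepsilon)S$. Otherwise some $S_i+\sigma\le\sigma'$, and the definition of $\sigma'$ gives $f(S+\sigma\mathbf 1)\le\varepsilon$.

We have $\varphi(xy)=x^p\varphi(y)+\varphi(x)$, and $|\varphi(x)|\le x^p\ln(1/x)$ for $x\le1$. It follows that $\ln|\varphi(\sigma)|=O(q\ln(1/\varepsilon)+\log n)$.

**One episode.** Take $D=\lceil\log^2n\rceil$ and an admissible $c=O(\log n/\log\log n)$. Put $\mu=c/\varepsilon$ and $T=\mu t/K$. Our choice of $K$ will ensure $T\le1$. Let $S_j=(G^1+\dots+G^j)/K$ and $y_j=f(S_j+\sigma\mathbf 1)$. The function
$$F_j(x)=\varphi\big(f(S_j+\sigma\mathbf 1+x)\big)-\varphi(y_j)$$
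is separable and concave, and has diminishing returns. By superadditivity of $f$ and concavity of $\varphi$,
$$F_j(\mu G/K)\ge\frac{\min\{f(G),t\}}t\,\big[\varphi(y_j+T)-\varphi(y_j)\big].$$
Thus some policy has $\mathbb EF_j(\mu G/K)\ge Z_j:=[\varphi(y_j+T)-\varphi(y_j)]/t$.

In episode $j+1$, apply Theorem 4.2 to $F_j$, with rewards $\mu R/K$, $\lambda=1/\mu$ and $\xi=\varepsilon Z_j/(2(c+\mu))$. Let $u$ be the identity clipped to $[\varepsilon Z_j,F_{\max}]$, where $F_{\max}=F_j(\mu\bar R\mathbf 1/K)$. Here $\Lambda$ is polynomial in $n/\varepsilon$. Conditionally on the earlier episodes,
$$(1+\varepsilon)^2\mu\;\mathbb EF_j(G^{j+1}/K)\ge(1-3\varepsilon)Z_j.$$

Note that $F_j(G^{j+1}/K)=\varphi(y_{j+1})-\varphi(y_j)$. Let $\bar y_j=\varphi^{-1}(\mathbb E\varphi(y_j))$. Superadditivity under the probability measure gives $\mathbb E\varphi(y_j+T)\ge\varphi(\bar y_j+T)$. With $r=(1-5\varepsilon)/(\mu t)$, we obtain
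$$\varphi(\bar y_{j+1})-\varphi(\bar y_j)\ge r\big[\varphi(\bar y_j+T)-\varphi(\bar y_j)\big].\tag{5}$$
Dividing by $\varphi'(\bar y_j)$ and using concavity,
$$\bar y_{j+1}-\bar y_j\ge r\int_0^Te^{-qx/\bar y_j}\,dx\ge\frac{rT}{1+qT/\bar y_j}\ge\frac r2\min\{T,\bar y_j/q\}.\tag{6}$$

**Growth.** While $\bar y_j<T/2$, the gap $\varphi(T)-\varphi(\bar y_j)$ is at least $\ln2$. It starts at no more than $|\varphi(\sigma)|$, and by (5) it shrinks by a factor $1-r$ per episode. Once $\bar y_j\ge T/2$, (6) raises $\bar y_j$ to $qT$ within $O(r^{-1}q\ln2q)$ episodes, and to $qT/\varepsilon$ within $O(r^{-1}q/\varepsilon)$ more.

These phases together last
$$O\big(r^{-1}(q\ln(2q/\varepsilon)+q/\varepsilon+\log n)\big)=O(t\,\varepsilon^{-3}\log^2n)$$
episodes. This is at most $\varepsilon K$ for $K=\lceil Ct\,\varepsilon^{-4}\log^2n\rceil$ with a large constant $C$.

By (6), each remaining episode adds at least $rT/(1+\varepsilon)=(1-5\varepsilon)/((1+\varepsilon)K)$. Hence $\mathbb Ey_K\ge\bar y_K\ge1-7\varepsilon$, and (4) gives $\mathbb Ef(S_K)\ge1-9\varepsilon$. ∎

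### A.4 Proof of Theorem 5.1

We use two standard consequences of randomized ETH. Both concern formulas with $m$ clauses of three distinct variables each.

- Satisfiability cannot be decided in randomized time $2^{o(m)}$, by the sparsification lemma (Impagliazzo et al., 2001).
- By the PCP theorem (Arora et al., 1998), there are $a_0,\gamma_0>0$ such that randomized time $2^{m^{a_0}}$ cannot distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses. Call the latter *far* formulas.

**Tests.** A *position* is a clause or a variable, so there are $\ell\le4m$ positions. A *label* for a clause is one of its seven satisfying assignments. A label for a variable is a bit.

A *test* is a triple $(C,x,b)$, where $x$ is a variable of clause $C$ and $b\in\{0,1\}$. It *hits* the labelled clause $C$ if that label assigns $b$ to $x$. It hits the labelled variable $x$ if that label is $1-b$. It hits nothing else.

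Fix a labelling of all positions, and let $\nu$ be the number of hits of a uniformly random test. If the two labels agree on $x$, then $\nu=1$. Otherwise $\nu$ is $0$ or $2$, with equal probability over $b$. Thus $\mathbb E\nu=1$. For a far formula, every labelling has $\Pr[\nu=2]\ge\gamma:=\gamma_0/6$.

**The MDP.** Consider strings of at most $d$ (position, label) pairs. To *visit* a string $z$ of length less than $d$, go through the positions in order. At each position the action chooses a label, after which the extension of $z$ by this pair is visited. Visiting a string of length $d$ takes no further steps. An episode is a visit to the empty string.

The current string and position determine the state. This is a deterministic MDP with seven actions (duplicated at variables), $m^{O(d)}$ states, and horizon $H=\ell+\dots+\ell^d\ge m^d$.

A stakeholder is a map $\omega$ from strings of length less than $d$ to tests. The stakeholder earns $1$ at the step creating $(e_1,\dots,e_d)$ if $\omega(e_1,\dots,e_{j-1})$ hits $e_j$ for every $j$. All other rewards are zero. Draw $N=2H^3$ stakeholders, with all tests independent and uniform. The size satisfies $n\le m^{C_0d}$ for an absolute constant $C_0$.

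**Satisfiable formulas.** Use the same satisfying assignment at every string. Each test then has exactly one hit, so every stakeholder receives exactly $1$. Hence $v_*(p)\ge1$ for all $p$.

**Lemma A.5.** For a far formula, with probability $1-o(1)$, every trajectory satisfies
$$\frac1N\sum_iG_i\le2\qquad\text{and}\qquad\frac{|\{i:G_i>0\}|}N\le\frac2{\gamma d}.\tag{7}$$

*Proof.* Fix a trajectory and draw one stakeholder $\omega$. For a visited string $z$, let $Y_z$ count its visited extensions of length $d$ in which all pairs after $z$ are hit. Then $Y_z$ is the sum of $Y_{z'}$ over the visited children $z'$ hit by $\omega(z)$. The children's counts are independent of one another and of $\omega(z)$. By induction, $\mathbb EY_z=1$.

Suppose each child's count is positive with probability at most $\rho$. Then
$$\Pr[Y_z>0]\le\mathbb E[1-(1-\rho)^\nu]=\rho-\Pr[\nu=2]\,\rho^2\le\frac1{1/\rho+\gamma}.$$
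Starting from $\rho=1$, the stakeholder's return is positive with probability at most $1/(\gamma d)$.

Returns lie in $[0,H]$, and $\gamma d\le H$. By Hoeffding's inequality, each bound in (7) fails for this trajectory with probability at most $e^{-2N/H^2}=e^{-4H}$. Take a union bound over the at most $7^H$ trajectories. ∎

**Part 1.** By Hölder's inequality, (7) implies $f(G,p)\le\tau:=2(2/(\gamma d))^\theta$. Choose $d=\lceil m^{a_0/(2k)}\rceil$ and $\delta=\gamma a_0/(4C_0)$. Since $\log n\le C_0d\log m$ and $\log\log n\ge\log d$, we have $d_k(n)\le\gamma d/2$.

On a satisfiable formula, the proposed planner thus has expected welfare at least $2\tau$. As $f\le H$, its trajectory violates (7) with probability at least $\tau/H$. Run it $O(H/\tau)$ times, and accept if any run violates (7). This distinguishes satisfiable from far formulas in time $2^{O((d\log m)^k)}=2^{o(m^{a_0})}$, a contradiction.

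**Part 2.** Start from an arbitrary formula, take $d=1$, and use all $N=6m$ tests as stakeholders. A consistent labelling has welfare $1$. Every other labelling leaves someone with zero, and so has welfare $0$. Repeating a $2^{-o(N)}$-approximate planner therefore decides satisfiability in time $2^{o(m)}$.

**Part 3.** Take a large constant $d$ and add $H^{-d}$ to every reward. For a satisfiable formula, $\kappa=1+H^d$ and $v_*(p)\ge1$. For a far formula, (7) shows that all but a $2/(\gamma d)$ fraction of the stakeholders receive $H^{1-d}$, while the others receive at most $2H$. Thus
$$f(G,p)\le f(G,0)\le\tau':=2H^{1+2/\gamma-d}.$$
If $\eta d>2+2/\gamma$, then $\kappa^{\eta-1}\ge2\tau'$ for large $m$. Polynomially many runs now distinguish the two cases, as in Part 1.

**Part 4.** Use the instance of Part 1 with $t=V=1$. For a far formula, (7) shows that fewer than $d_k(n)\le\gamma d/2$ episodes leave some stakeholder with zero. For a satisfiable formula, the proposed guarantee implies that everyone is rewarded with probability at least $(1-\varepsilon)/H$. Running $O(H)$ batches distinguishes the cases in time $2^{o(m^{a_0})}$, again a contradiction. ∎
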